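\documentclass[11pt]{article}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\title{\bfseries Doubly Logarithmic Rates for\\ Martingale Posterior Cox Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Martingale Posterior Cox Process (MPCP) estimates an intensity by one pass of Frank copula updates through the $n$ observed events. Its resampling step is known to converge, but it was not known whether the posterior approaches the true intensity, or how fast. We show that, for every fixed copula parameter, the rate is doubly logarithmic. For every univariate intensity of finite entropy, the error in a variance-stabilized Kolmogorov distance is almost surely $O(1/\log\log n)$. The exponent is exact whenever the intensity has a zero or a discontinuity, and finite smoothness can at most raise it to a higher power. No intensity, not even a constant one, is learned at a polynomial rate. The lower bounds hold in every dimension. After averaging over permutations and tuning the parameter within a compact range, the error can still decay more slowly than every power of $\log n$. The proofs rest on a gradient structure in the Frank copula.
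\end{abstract}

\section{Introduction}

Bayesian inference for Cox processes is flexible but expensive. \citet{RF} recently proposed the Martingale Posterior Cox Process (MPCP), which combines a gamma posterior for the total count with a recursive copula estimate of the normalized intensity. They chose the Frank copula for its behavior at the boundary of the observation window, and proved that predictive resampling converges to a random intensity.

That theorem treats the observed events as fixed. It leaves open what happens as more events are observed. The update resembles a kernel density estimator and its posterior has width $n^{-1/2}$, so one might expect a familiar nonparametric rate. The analysis is difficult because the kernel acts in coordinates determined by the current estimate, and the first updates change these coordinates substantially.

In this paper, we show that the rate is governed by $\log\log n$. One logarithm comes from the weights, which allow a total learning time $t\asymp\log n$. The other comes from the analyticity of the copula, which allows only about $\log t$ frequencies to be learned in time $t$. We prove this for the nonlinear recursion, with its default weights and uniform initialization. There are four contributions:
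\begin{enumerate}
\item We prove the almost sure upper bound $O(1/\log\log n)$ in one dimension, and show that no intensity in any dimension is learned at a polynomial rate.
\item We show that any improvement in the exponent forces the fitted density to be essentially a polynomial of degree $(\log\log n)^{1+o(1)}$. This gives doubly logarithmic lower bounds for every intensity of finite smoothness.
\item For positive and sufficiently smooth intensities, we show that the resulting rate is attained with positive probability, together with uniform convergence up to the boundary.
\item We give a lower bound that allows for permutation averaging and for data-driven tuning within a compact range.
\end{enumerate}

\section{Related Work}

The copula recursion is due to \citet{HMW}, and \citet{FHW} used it to construct martingale posteriors. Both papers give consistency theorems for the Gaussian copula under restrictions on the weights, without rates. The entropy identity that we use is the one in \citet{HMW}, who follow \citet{MT}. Convergence under predictive resampling is studied by \citet{GLPR} and \citet{RF}. \citet{FW} and \citet{WFF} show that predictive posteriors need not be calibrated, and \citet{Le} exhibits the failure caused by a small gain in a quantile recursion. We are not aware of earlier rates for the Frank recursion, or of matching bounds for any copula recursion with a fixed parameter.

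Suitable Gaussian priors give polynomial contraction rates for Poisson intensities \citep{KZ,DFG}. The closest analogue of our result is the logarithmic rate of Gaussian process regression with a fixed squared exponential kernel \citep{VZ}. MPCP loses a further logarithm.

Our proofs use the differential equation method for stochastic approximation \citep{KY}. The limiting equation is a weighted maximum mean discrepancy flow in the sense of \citet{AKSG}. The exclusion of polynomial rates combines the cone argument of stable manifold theory with a perturbation of the noise, in the spirit of \citet{Pem}. One step uses a Bernstein--Markov inequality of the kind studied by \citet{ST}.

\section{Background}

\subsection{Martingale Posterior Cox Processes}

Let $\bm p_0$ be the uniform density on $[0,1]^d$. Given events $\bm X_1,\bm X_2,\dots$, MPCP computes
\[
\bm p_i(x)=\Bigl\{1-\alpha_i+\alpha_i\prod_{j=1}^d c_{\phi_j}(u_{i-1}^j,v_{i-1}^j)\Bigr\}\bm p_{i-1}(x),
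\]
where $u_{i-1}^j$ and $v_{i-1}^j$ are the successive conditional distribution functions of $\bm p_{i-1}$, evaluated at $x$ and at $\bm X_i$. Here $c_\phi=\partial_u\partial_vC_\phi$ is the density of the Frank copula with parameter $\phi>0$, which we write as
\[
C_\phi(u,v)=-\frac1\phi\log\{1-a(u)a(v)\},\qquad a(u)=\frac{1-e^{-\phi u}}{\sqrt q},\qquad q=1-e^{-\phi}.
\]
The default weights are $\alpha_i=(2-i^{-1})/(i+1)$. We allow any deterministic $\alpha_i\in(0,1)$ with $i\alpha_i\to\alpha\in(0,\infty)$.

A posterior draw of the intensity is $\gamma\bm p_\infty$, where $\gamma$ is a gamma variable and $\bm p_\infty$ is the limit under predictive resampling. The second moment calculation of \citet{RF} bounds the posterior variance of $\bm p_\infty(x)$ by $\bm p_n(x)^2\{\prod_{i>n}(1+C\alpha_i^2)-1\}$. Hence
\begin{equation}\label{eq:spread}
E\bigl[\|\bm p_\infty-\bm p_n\|_{L^1}\mid\bm X_{1:n}\bigr]\le Cn^{-1/2}.
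\end{equation}
At any slower scale, the accuracy of the posterior for the normalized intensity is that of $\bm p_n$.

\subsection{Sampling Model and Loss}

Suppose that events from a Poisson process with intensity $\lambda^*$ accumulate over increasing exposure. Their locations are i.i.d.\ with density $\bm f=\lambda^*/\int\lambda^*$. Let $p_n$ and $f$ be the first marginals of $\bm p_n$ and $\bm f$, with distribution functions $P_n$ and $F$. We assume throughout that $\int f\log f<\infty$.

Write $X_i$ for the first coordinate of $\bm X_i$, and put $\phi=\phi_1$ and $h(u,v)=\partial_vC_\phi(u,v)-u$. Integrating out the other coordinates gives the closed recursion
\begin{equation}\label{eq:rec}
P_i(x)=P_{i-1}(x)+\alpha_i h(P_{i-1}(x),V_i),\qquad V_i=P_{i-1}(X_i).
\end{equation}
Since $\|\bm p_n-\bm f\|_{L^1}\ge\|p_n-f\|_{L^1}\ge\|P_n-F\|_\infty$, lower bounds for \eqref{eq:rec} apply in every dimension. Upper bounds concern $d=1$, or the first marginal when $d>1$.

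The exact exponents appear after the usual variance-stabilizing transformation of a proportion. We define
\[
\vartheta(u)=2\arcsin\sqrt u,\qquad \Delta_n=\|\vartheta\circ P_n-\vartheta\circ F\|_\infty,\qquad k_n=\log\log n.
\]
Then $\Delta_n^2\lesssim\|P_n-F\|_\infty\lesssim\Delta_n$. For the empirical distribution function, the same loss is $n^{-1/2+o(1)}$.

\section{Main Results}

All proofs are in the Appendix. Until Section~\ref{sec:practical}, $\phi>0$ is arbitrary and fixed.

\subsection{A Gradient Structure in the Frank Copula}

Define a feature map $\Psi:[0,1]\to\ell^2$ and a weight $w\ge0$ by
\[
\Psi(u)=\Bigl(\frac{a(u)^j}{\sqrt{\phi j}}\Bigr)_{j\ge1},\qquad
w(u)=\frac{(1-e^{-\phi u})(1-e^{-\phi(1-u)})}{1-e^{-\phi}}.
\]

\begin{proposition}\label{prop:grad}
We have $C_\phi(u,v)=\langle\Psi(u),\Psi(v)\rangle$ and $\partial_vh(u,v)=-w(u)c_\phi(u,v)$. Consequently, for every continuous distribution function $Q$ on $[0,1]$,
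\[
\int h(u,v)\dd Q(v)=-w(u)\langle\Psi'(u),z\rangle,\qquad z=\int\Psi\dd(Q-\id).
\]
\end{proposition}

Take $Q$ to be the law of the next transformed observation $V_i$. The mean update is then a gradient step for $\|z\|^2$, the squared maximum mean discrepancy between $Q$ and the uniform law, with the copula itself as kernel. This provides a second decreasing quantity besides the Kullback--Leibler divergence.

\subsection{Bounds for Every Intensity}

\begin{theorem}\label{thm:all}
There is a constant $C$, depending only on $\phi$, such that for every $f$, almost surely,
\begin{enumerate}
\item[(i)] $\limsup_n k_n\Delta_n\le C$;
\item[(ii)] $n^\eps\|P_n-F\|_\infty\to\infty$ for every $\eps>0$.
\end{enumerate}
\end{theorem}

Part (ii) includes the homogeneous Poisson process, for which the initial density is already correct. In that case the error consists of noise that the recursion cannot remove. By \eqref{eq:spread}, the $L^1$ credible ball of any fixed level around $\bm p_n$ almost surely misses $\bm f$ for all large $n$, even if its radius is multiplied by $n^{1/2-\eps}$.

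\subsection{The Resolution Limit}

Our central result describes what must happen if the recursion improves on the exponent in part (i).

\begin{theorem}\label{thm:res}
Let $s>1$. Almost surely on the event $\{\Delta_n=O(k_n^{-s})\}$, the following hold for all $\eps,D>0$.
\begin{enumerate}
\item[(i)] The density $f$ has a continuous and strictly positive version on $[0,1]$, and $\|p_n-f\|_\infty=O(k_n^{1-s+\eps})$.
\item[(ii)] There are polynomials $\pi_n$ of degree at most $k_n^{1+\eps}$ with $\|p_n-\pi_n\|_\infty=O(k_n^{-D})$.
\item[(iii)] The density $f$ belongs to the H\"older class $C^\beta_{\mathrm{loc}}(0,1)$ for every $0<\beta<s-1$.
\end{enumerate}
\end{theorem}

No smoothness of $f$ and no closeness of $f$ to $p_0$ is assumed. Write $\mathcal E_N^r(f)$ for the $L^r$ distance from $f$ to the polynomials of degree at most $N$.

\begin{corollary}\label{cor:rates}
\leavevmode
\begin{enumerate}
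\item[(i)] If $f$ has no continuous and strictly positive version on $[0,1]$, then
\[
\limsup_{n\to\infty}\frac{\log\Delta_n}{\log k_n}=-1\quad\text{a.s.}
\]
In particular, $\limsup_n k_n^{2+\eps}\|\bm p_n-\bm f\|_{L^1}=\infty$ a.s.\ for every $\eps>0$.
\item[(ii)] If $f\notin C^\beta_{\mathrm{loc}}(0,1)$, the upper limit of $\log\Delta_n/\log k_n$ lies in $[-1-\beta,-1]$ a.s.
\item[(iii)] Let $\beta>2$ and $1\le r\le\infty$. If $\|p_n-f\|_{L^r}=O(k_n^{-\beta})$ with positive probability, then $\mathcal E_N^r(f)=O(N^{-\beta+\eps})$ for every $\eps>0$.
\end{enumerate}
\end{corollary}

Part (i) covers a temporal intensity with a change point. It also covers a spatial intensity that vanishes on a strip $I\times[0,1]^{d-1}$, however smoothly it does so. To indicate the scale, $k_n$ rises from $1.9$ to $3.0$ as $n$ rises from $10^3$ to $10^9$.

\subsection{Smooth Intensities on Bounded Domains}

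The exponent in Corollary~\ref{cor:rates}(iii) is sharp for $r=2$.

\begin{theorem}\label{thm:smooth}
Let $\beta\ge9$ be an integer and let $f\in C^\beta[0,1]$ be strictly positive. With positive probability, $p_n\to f$ uniformly on $[0,1]$ and
\[
\|p_n-f\|_{L^2}=O(k_n^{-\beta+\eps})\quad\text{for every }\eps>0.
\]
If $\mathcal E_N^2(f)=N^{-\beta+o(1)}$, then $\|p_n-f\|_{L^2}=k_n^{-\beta+o(1)}$ on this event.
\end{theorem}

The convergence includes both endpoints. This supports the choice of copula made by \citet{RF}: under the Gaussian copula, the endpoint values of $p_n$ are $\prod_{i\le n}(1-\alpha_i)$, which tends to zero.

\subsection{Tuning and Permutation Averaging}\label{sec:practical}

In practice, $\phi$ is selected by prequential likelihood and several passes are averaged. Fix an integer $M$ and a compact interval $\Phi\subset(0,\infty)$. Let $\bar P_n$ be the average of $M$ runs of \eqref{eq:rec}, on orderings of $X_{1:n}$ chosen independently of the data. Each run may use any parameter in $\Phi$, selected in any way from the data and the orderings.

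\begin{theorem}\label{thm:tuned}
For every $\beta>0$, there is a density $f\in C^\beta[0,1]$ with $f\ge1/2$ such that, for every such procedure and every $\eps>0$,
\[
(\log n)^\eps\|\bar P_n-F\|_\infty\to\infty\quad\text{in probability}.
\]
\end{theorem}

This does not conflict with the good performance reported by \citet{RF} at moderate sample sizes, since the constants depend on $\phi$. It shows that, at a given $\phi$, additional events add almost no resolution.

\section{Conclusion}

With weights of order $1/i$, the Frank copula recursion resolves about $\log\log n$ frequencies, while its posterior has width $n^{-1/2}$. Polynomial rates and calibrated credible sets therefore require a change to the weights, or a copula that changes with the sample size.

Several questions remain open. Our results do not cover parameters $\phi$ that diverge with $n$, as unconstrained prequential selection may produce. The lower bounds in Corollary~\ref{cor:rates} hold along subsequences. We have not proved that the event in Theorem~\ref{thm:smooth} has probability one, nor that the joint density is consistent when $d\ge2$.

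\begin{thebibliography}{99}
\bibitem[Arbel et~al.(2019)]{AKSG} Arbel, M., Korba, A., Salim, A., and Gretton, A. (2019). Maximum mean discrepancy gradient flow. \emph{Advances in Neural Information Processing Systems}, 32.
\bibitem[Borwein and Erd\'elyi(1995)]{BE} Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.
\bibitem[DeVore and Lorentz(1993)]{DL} DeVore, R.~A. and Lorentz, G.~G. (1993). \emph{Constructive Approximation}. Springer.
\bibitem[Dolera et~al.(2026)]{DFG} Dolera, E., Favaro, S., and Giordano, M. (2026). Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families. arXiv:2608.11130.
\bibitem[Fong et~al.(2023)]{FHW} Fong, E., Holmes, C., and Walker, S.~G. (2023). Martingale posterior distributions. \emph{Journal of the Royal Statistical Society, Series B}, 85:1357--1391.
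\bibitem[Frazier and Wang(2026)]{FW} Frazier, D.~T. and Wang, H. (2026). Concentration and calibration in predictive Bayesian inference. arXiv:2605.00455.
\bibitem[Garelli et~al.(2024)]{GLPR} Garelli, S., Leisen, F., Pratelli, L., and Rigo, P. (2024). Asymptotics of predictive distributions driven by sample means and variances. arXiv:2403.16828.
\bibitem[Hahn et~al.(2018)]{HMW} Hahn, P.~R., Martin, R., and Walker, S.~G. (2018). On recursive Bayesian predictive distributions. \emph{Journal of the American Statistical Association}, 113:1085--1093.
\bibitem[Kirichenko and van Zanten(2015)]{KZ} Kirichenko, A. and van Zanten, H. (2015). Optimality of Poisson processes intensity learning with Gaussian processes. \emph{Journal of Machine Learning Research}, 16:2909--2919.
\bibitem[Kushner and Yin(2003)]{KY} Kushner, H.~J. and Yin, G.~G. (2003). \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer.
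\bibitem[Le(2026)]{Le} Le, N.~A. (2026). Finite-horizon quantile martingale posteriors: raw-urn laws and matrix-gain regression. arXiv:2607.19839.
\bibitem[Martin and Tokdar(2009)]{MT} Martin, R. and Tokdar, S.~T. (2009). Asymptotic properties of predictive recursion: robustness and rate of convergence. \emph{Electronic Journal of Statistics}, 3:1455--1472.
\bibitem[Pemantle(1990)]{Pem} Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Annals of Probability}, 18:698--712.
\bibitem[Pinelis(1994)]{Pin} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22:1679--1706.
\bibitem[Rooijakkers and Fong(2026)]{RF} Rooijakkers, J. and Fong, E. (2026). Martingale posterior Cox processes. arXiv:2610.24787.
\bibitem[Stahl and Totik(1992)]{ST} Stahl, H. and Totik, V. (1992). \emph{General Orthogonal Polynomials}. Cambridge University Press.
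\bibitem[van der Vaart and van Zanten(2011)]{VZ} van der Vaart, A. and van Zanten, H. (2011). Information rates of nonparametric Gaussian process methods. \emph{Journal of Machine Learning Research}, 12:2095--2119.
\bibitem[Wang et~al.(2026)]{WFF} Wang, H., Fong, E., and Frazier, D.~T. (2026). Bagged martingale posteriors: calibrated uncertainty quantification for predictive resampling. arXiv:2609.30622.
\end{thebibliography}

\appendix
\newpage
{\LARGE\bfseries Appendix}

\section{Preliminaries}

\subsection{Notation and Classical Inequalities}

Constants may depend on the weights, on orders of differentiation and, locally uniformly, on $\phi$. In asymptotic statements about a sample path they may be random. A function on $[0,1]$ is \emph{analytically} $O(\delta)$ if it has a holomorphic extension bounded by $C\delta$ on a fixed complex neighborhood of $[0,1]$. We shrink this neighborhood finitely often when using Cauchy's estimates. Since $0\le a\le\sqrt q<1$, the maps $\Psi$ and $h(\cdot,v)$ are analytically $O(1)$. Also, $h(0,v)=h(1,v)=0$ and $\int_0^1h(u,v)\dd v=0$.

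Let $K$ be the integral operator on $L^2[0,1]$ with kernel $c_\phi(u,v)=\langle\Psi'(u),\Psi'(v)\rangle$. It is compact and positive semidefinite, and $K1=1$. We write $L=L(t)=\log(e+t)$.

\paragraph{Angular coordinates.} Put $u=\sin^2(\theta/2)$. A function of $u$ becomes an even $2\pi$-periodic function of $\theta$. We write $\|\cdot\|_{(m)}$ for the $C^m$ norm in $\theta$, and $|g|_m=\|\partial_\theta^mg\|_\infty$. Integrating $\mathrm du=\frac12\sin\theta\dd\theta$ shows that
\begin{equation}\label{eq:angle}
|u-u'|\asymp\eta\sqrt{u(1-u)}+\eta^2,\qquad\eta=|\vartheta(u)-\vartheta(u')|.
\end{equation}
Let $G$ be a smooth increasing diffeomorphism of $[0,1]$. The functions $G(u)/u$ and $\{1-G(u)\}/(1-u)$ are smooth and positive. Hence $\widehat G=\vartheta\circ G\circ\vartheta^{-1}$ extends to an odd smooth diffeomorphism of $\mathbb R$, with $\widehat G-\id$ periodic. A vector field $B$ vanishing at $0$ and $1$ becomes a periodic field $\widehat B$. Explicitly,
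\begin{equation}\label{eq:lift}
G'(u)=\widehat G'(\theta)\frac{\sin\widehat G(\theta)}{\sin\theta},\qquad
\widehat B(\theta)=\frac{\sin\theta}{2}\,\frac{B(u)}{u(1-u)}.
\end{equation}
Note that $w(u)/\{u(1-u)\}$ is analytic and positive on $[0,1]$.

\paragraph{Polynomial inequalities.} We use the following classical facts \citep{DL,BE}. For a polynomial $\pi$ of degree at most $N$ on $[0,1]$, and with $\varphi(u)=\sqrt{u(1-u)}$,
\begin{gather}
\|\pi\|_{(m)}\lesssim N^m\|\pi\|_\infty,\qquad
\|\pi\|_\infty\lesssim N\|\pi\|_{L^2},\qquad
\|\pi\|_\infty\lesssim N^2\|\varphi\pi\|_{L^2},\label{eq:nik}\\
\|\varphi\pi'\|_{L^1}\lesssim N\|\pi\|_{L^1},\qquad
\|\pi'\|_{L^1}\lesssim N^2\|\pi\|_{L^1}.\label{eq:markov}
\end{gather}
The coefficients of $\pi$ are at most $e^{CN}\|\pi\|_\infty$. By the Remez inequality, the set $\{|\pi|\ge e^{-\delta N}\|\pi\|_\infty\}$ has measure at least $c\delta^2$ for $0<\delta<1$. By Jackson's theorem, a function $g$ has a polynomial approximation of degree $N$ whose error in $\|\cdot\|_{(j)}$ is $O(N^{j-m}\|g\|_{(m)})$ for all $j\le m$. If $g$ is analytically $O(\delta)$, its truncated Chebyshev series has error $O(\delta e^{-cN})$ in each $\|\cdot\|_{(j)}$. Conversely, $\mathcal E_N^\infty(g)=O(N^{-b})$ implies $g\in C^\beta_{\mathrm{loc}}(0,1)$ for $\beta<b$.

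\paragraph{Compositions.} The Landau--Kolmogorov inequality states that $|g|_j\lesssim|g|_0^{1-j/m}|g|_m^{j/m}$ for $0\le j\le m$. Suppose that $\Gamma_1-\id$ and $\Gamma_2-\id$ are periodic, with first derivatives bounded by $\delta\le1$. Then, for $m\ge2$,
\begin{equation}\label{eq:tame}
|\Gamma_2\circ\Gamma_1|_m\le(1+C_m\delta)(|\Gamma_1|_m+|\Gamma_2|_m).
\end{equation}
Indeed, the two terms of the chain rule containing an $m$th derivative obey this bound. Every other term has $l\ge2$ factors of orders $j_1,\dots,j_l\ge2$, with $\sum(j_\nu-1)=m-1$, and its remaining factors are bounded first derivatives. Interpolation between orders $1$ and $m$ bounds it by $C_m\delta^{l-1}(|\Gamma_1|_m+|\Gamma_2|_m)$. The same calculation gives the usual bounds for products, compositions and inverses, which are linear in the highest derivatives.

\subsection{Passage to Continuous Time}

Let $t_n=\sum_{i\le n}\alpha_i$, so that $t_n\sim\alpha\log n$ and $L(t_n)\sim k_n$.

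\begin{lemma}\label{lem:embed}
Let $V_i$ be any adapted sequence in $[0,1]$, define $P_i$ by the first equation in \eqref{eq:rec}, and let $b_{i-1}$ be the conditional mean of $h(\cdot,V_i)$ given the past. The following event has conditional probability tending to one as $n_0\to\infty$, uniformly over the first $n_0$ steps. There is a continuous path $(G_t)_{t\ge t_{n_0}}$ of analytic increasing diffeomorphisms of $[0,1]$, with $\partial_tG_t=B_t\circ G_t$, such that
\[
G_t\circ P_{i-1}^{-1}-\id\quad\text{and}\quad B_t-b_{i-1}
\]
vanish at $0$ and $1$ and are analytically $O(i^{-1/3})$ for $t\in[t_{i-1},t_i)$. The constants are deterministic. Under the sampling model, the conclusion holds simultaneously for all $\phi$ in a compact interval $\Phi\subset(0,\infty)$.
\end{lemma}

\begin{proof}
Set $\xi_n=\sum_{i>n}\alpha_i\{h(\cdot,V_i)-b_{i-1}\}$. We regard the summands as elements of the Hilbert space of square integrable holomorphic functions on a neighborhood of $[0,1]$. By \citet[Theorem 3.5]{Pin}, a Hilbert-valued martingale with increments bounded by $d_i$ has maximal norm above $x$ with probability at most $2\exp(-x^2/(2\sum d_i^2))$. The partial sums over $n<i\le2n$ are thus at most $n^{-1/3}$, outside an event of probability $2\exp(-cn^{1/3})$.

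Under the sampling model, \eqref{eq:rec} gives $\|\partial_\phi P_i\|_\infty\le(1+C\alpha_i)\|\partial_\phi P_{i-1}\|_\infty+C\alpha_i$. The summands therefore have Lipschitz constant $O(i^C)$ in $\phi$, and a union bound over a grid of polynomial size makes the estimate uniform on $\Phi$. Summing over dyadic blocks, we find that $\xi_n$ is analytically $O(n^{-1/3})$ for all $n\ge n_0$, with the required probability.

Put $G_{t_n}=(\id+\xi_n)\circ P_n$ and interpolate linearly. For $t\in[t_{i-1},t_i]$, substitution gives $G_t=J_t\circ P_{i-1}$, where
\[
J_t=\id+\xi_{i-1}+(t-t_{i-1})\tilde b_i,\qquad
\tilde b_i=b_{i-1}+\frac{\xi_i\circ\{\id+\alpha_ih(\cdot,V_i)\}-\xi_i}{\alpha_i}.
\]
Both $J_t-\id$ and $\tilde b_i-b_{i-1}$ vanish at the endpoints and are analytically $O(i^{-1/3})$. We take $B_t=\tilde b_i\circ J_t^{-1}$.
\end{proof}

Almost surely, this event holds for some $n_0$. Write $g_t=G_t'$ and $\Delta(t)=\|\vartheta\circ G_t-\vartheta\circ F\|_\infty$. Then $g_{t_n}/p_n=1+O(n^{-1/3})$ uniformly, and $\Delta(t)=\Delta_n+O(n^{-1/3})$ on $[t_n,t_{n+1}]$. It therefore suffices to study $G_t$.

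Let $Q_t=F\circ G_t^{-1}$ be the law of $G_t(X)$ for $X\sim f$, and put
\[
R_t=Q_t-\id,\qquad z_t=\int\Psi\dd R_t,\qquad y_t=-\langle\Psi',z_t\rangle,\qquad I_t=\int wy_t^2\dd Q_t.
\]
Note that $\|R_t\|_\infty=\|G_t-F\|_\infty$. Since $b_{i-1}=\int h(\cdot,P_{i-1}(x))f(x)\dd x$, Proposition~\ref{prop:grad} and Lemma~\ref{lem:embed} give
\begin{equation}\label{eq:field}
B_t=wy_t+e_t,\qquad e_t\text{ analytically }O(i^{-1/3})\text{ on }[t_{i-1},t_i).
\end{equation}
In particular, $e_t$ is analytically $O(e^{-c_0t})$, where $c_0=1/(4\alpha)$. Moreover, $(wy_t)'=\int c_\phi(\cdot,v)\dd R_t(v)$.

\subsection{Two Dissipation Identities}

\begin{lemma}\label{lem:energy}
Let $S_t=\int Q_t'\log Q_t'$ and $A_t=\int w\,\Psi'\otimes\Psi'\dd Q_t$. Almost surely, uniformly in $\phi\in\Phi$,
\[
\dot z_t=-A_tz_t+O(e^{-c_0t}),\qquad S_t=O(1),\qquad\|z_t\|^2=O(1/t),\qquad\int_{t_{n_0}}^t\sqrt{I_\tau}\dd\tau=O(L).
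\]
\end{lemma}

\begin{proof}
The first identity follows from $\dot z_t=\int\Psi'B_t\dd Q_t$ and \eqref{eq:field}. It gives
\begin{equation}\label{eq:energy}
\tfrac{\mathrm d}{\mathrm dt}\|z_t\|^2=-2I_t+O(e^{-c_0t}).
\end{equation}
Next, $S_t=\int f\log(f/g_t)$ and $\partial_t\log g_t=B_t'\circ G_t$. Since $\int_0^1B_t'=0$,
\[
\dot S_t=-\int B_t'\dd R_t=-\Bigl\|\int\Psi'\dd R_t\Bigr\|^2+O(e^{-c_0t}).
\]
Let $m_j=\int a^j\dd R_t$, so that $m_0=0$. From $a'=\phi(q^{-1/2}-a)$ and the triangle inequality in $\ell^2$,
\[
\Bigl\|\int\Psi'\dd R_t\Bigr\|^2=\phi\sum_{j\ge1}j(q^{-1/2}m_{j-1}-m_j)^2\ge\phi(q^{-1/2}-1)^2\sum_{j\ge1}m_j^2\gtrsim\|z_t\|^2.
\]
The entropy is nonnegative, and it is initially finite because $p_{n_0}\ge\prod_{i\le n_0}(1-\alpha_i)$. Hence $S_t=O(1)$ and $\int^\infty\|z_\tau\|^2\dd\tau<\infty$. By \eqref{eq:energy},
\[
\|z_t\|^2\le\frac2t\int_{t/2}^t\|z_\tau\|^2\dd\tau+O(e^{-c_0t/2})=O(1/t).
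\]
Using \eqref{eq:energy} again, $\int_t^{2t}I_\tau\dd\tau=O(1/t)$, so $\int_t^{2t}\sqrt{I_\tau}\dd\tau=O(1)$. We sum over dyadic intervals.
\end{proof}

\section{Proofs of Theoretical Results}

\subsection{Proof of Proposition \ref{prop:grad}}

The first identity is the logarithmic series. Using $a''=-\phi a'$ and $a'=\phi(q^{-1/2}-a)$, differentiation gives
\[
c_\phi(u,v)=\frac{a'(u)a'(v)}{\phi\{1-a(u)a(v)\}^2},\qquad
\partial_v^2C_\phi(u,v)=-\frac{a(u)\{1-q^{-1/2}a(u)\}a'(v)}{\{1-a(u)a(v)\}^2}.
\]
The second identity follows because $\phi a(1-q^{-1/2}a)/a'=w$. For $R=Q-\id$, integration by parts gives
\[
\int h(u,v)\dd Q(v)=\int h(u,v)\dd R(v)=w(u)\int c_\phi(u,v)R(v)\dd v=-w(u)\langle\Psi'(u),z\rangle.\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:all}(i)}

We first construct one-sided approximations of a step. The function
\[
\kappa(\theta)=\sum_{j=-1}^1\Bigl\{\frac{\sin(N\theta_j/2)}{N\sin(\theta_j/2)}\Bigr\}^4,\qquad\theta_j=\theta+j\pi/N,
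\]
is an even trigonometric polynomial, comparable to $(1+N|\theta|)^{-4}$ on $[-\pi,\pi]$. Fix $x_*=\sin^2(\theta_*/2)$. Convolve the indicator of $[-\theta_*,\theta_*]$ with $\kappa^2/\int\kappa^2$, and add $\pm C\{\kappa(\theta-\theta_*)+\kappa(\theta+\theta_*)\}$. This gives uniformly bounded polynomials $\pi_\pm(x)$ of degree at most $4N$ with
\[
\pi_-\le\mathbf 1_{[0,x_*]}\le\pi_+,\qquad\int_0^1(\pi_+-\pi_-)\dd x\lesssim\varphi(x_*)/N+N^{-2}.
\]
Now take $x=a(u)/\sqrt q$, which is an analytic diffeomorphism of $[0,1]$. The bound on polynomial coefficients gives $|\int\pi_\pm(x(u))\dd R_t(u)|\le e^{CN}\|z_t\|$. Therefore
\[
|R_t(u)|\le C\{\varphi(u)/N+N^{-2}\}+e^{CN}\|z_t\|.
\]
Choose $N=\lfloor c\log t\rfloor$, with $c$ small and depending only on $\phi$. The last term is $O(t^{-1/4})$ by Lemma~\ref{lem:energy}, and \eqref{eq:angle} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:all}(ii)}

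\begin{lemma}\label{lem:cone}
Let $A$ be a compact positive semidefinite operator on a Hilbert space. Suppose that $\mu>0$ is not an eigenvalue, and let $\Pi$ be the spectral projection for $(\mu,\infty)$. There is $\delta>0$ with the following property. Suppose that $\|x_{j+1}-e^{-A}x_j\|\le\delta\|x_j\|$ for all $j\ge j_0$. If $\|\Pi^\perp x_j\|>\|\Pi x_j\|$ for some $j\ge j_0$, then $\|\Pi^\perp x_j\|\gtrsim e^{-\mu j}$ for all large $j$. Otherwise, $\|x_j\|\lesssim e^{-\mu j}$.
\end{lemma}

\begin{proof}
Put $u_j=\|\Pi x_j\|$ and $v_j=\|\Pi^\perp x_j\|$, and assume $x_j\ne0$. The spectrum avoids a neighborhood of $\mu$. For small $\delta$, it follows that $u_{j+1}<e^{-\mu}\max(u_j,v_j)$, and that $v_{j+1}\ge e^{-\mu}v_j$ whenever $v_j\ge u_j$. Both claims follow by induction.
\end{proof}

\paragraph{Step 1: a dichotomy.} By part (i), $A_t$ converges in operator norm to the compact operator $A=\int_0^1w\,\Psi'\otimes\Psi'\dd u$. Lemma~\ref{lem:energy} then gives $z_{j+1}=(e^{-A}+o(1))z_j+O(e^{-c_0j})$. Apply Lemma~\ref{lem:cone} to $x_j=(z_j,e^{-c_0j/2})$ and $A\oplus(c_0/2)$, with $\mu<c_0/2$. Since $\frac{\mathrm d}{\mathrm dt}\|z_t\|\le Ce^{-c_0t}$, the conclusion extends to all large real $t$:
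\[
\text{either}\quad\|z_t\|\gtrsim e^{-\mu t},\qquad\text{or}\quad\|z_t\|\lesssim e^{-\mu t}.
\]
We have $\|z_t\|\lesssim\|R_t\|_\infty$, and $\mu$ can be arbitrarily small. It therefore suffices to show that the second alternative has probability zero.

On that alternative, $B_t$ is analytically $O(e^{-\mu t})$. The flow of $B$ from time $t$ to infinity then differs from the identity by analytically $O(e^{-\mu t})$. This flow equals $F\circ G_t^{-1}$ by part (i). Thus $F$ is a smooth diffeomorphism, and $W_n=P_n\circ F^{-1}$ satisfies
\begin{equation}\label{eq:fast}
\|W_n-\id\|_{C^1[0,1]}\le n^{-\eps}\quad\text{for all large }n,
\end{equation}
where $\eps=\alpha\mu/2$. Suppose that \eqref{eq:fast} has positive probability.

\paragraph{Step 2: comparing two paths.} The variables $U_i=F(X_i)$ are independent and uniform, and $W_i=W_{i-1}+\alpha_ih(W_{i-1}(\cdot),W_{i-1}(U_i))$. Work in $H_0^1[0,1]$, with norm $\|\zeta'\|_{L^2}$. Consider two paths that satisfy \eqref{eq:fast} and use the same $U_i$ from some index on. By Taylor's formula, their difference obeys
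\[
\zeta_i=\{I+\alpha_i\mathcal B_{U_i}+O(\alpha_ii^{-\eps})\}\zeta_{i-1},\qquad
\mathcal B_v\zeta=\{c_\phi(\cdot,v)-1\}\zeta-w\,c_\phi(\cdot,v)\zeta(v).
\]
We have $\int_0^1\mathcal B_v\dd v=-wK$. Proposition~\ref{prop:grad} and integration by parts give $(wK\zeta)'=K\zeta'$. Hence $wK$ is compact and positive semidefinite on $H_0^1$.

The map $v\mapsto\mathcal B_v$ is continuous in operator norm. Approximating it by step functions and using scalar martingale convergence, we obtain
\[
\delta_n:=\sup_{n':\,0\le t_{n'}-t_n\le2}\Bigl\|\sum_{n<i\le n'}\alpha_i(\mathcal B_{U_i}+wK)\Bigr\|\to0\quad\text{a.s.}
\]
Let $n'$ be the first index with $t_{n'}\ge t_n+1$. Summation by parts gives
\begin{equation}\label{eq:average}
\|\zeta_{n'}-e^{-wK}\zeta_n\|\le C(\delta_n+n^{-\eps})\|\zeta_n\|.
\end{equation}
Choose $\mu'<\eps/\alpha$ positive and outside the spectrum of $wK$, and let $\Pi$ and $\delta$ be as in Lemma~\ref{lem:cone} for $wK$ and $\mu'$. Let $\mathcal G$ be the event that the bound in \eqref{eq:fast} and the bound $C(\delta_n+n^{-\eps})\le\delta$ hold for all $n\ge n_1$. For large $n_1$, it has positive probability.

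\paragraph{Step 3: resampling finitely many observations.} Put $m=\operatorname{rank}\Pi+1$ and choose distinct $v_1,\dots,v_m\in(0,1)$. The functions $\partial_vh(\cdot,v_j)=-w\,c_\phi(\cdot,v_j)$ are linearly independent, since the rational functions $a\mapsto\{1-a\,a(v_j)\}^{-2}$ have distinct poles. Some nonzero combination of them lies in $\ker\Pi$. Perturbing $(v_j)$ in this direction gives a nonempty open set $\mathcal O\subset(0,1)^{2m}$ and $c>0$ such that
\[
\|\Pi^\perp Y\|\ge\|\Pi Y\|+c,\qquad Y=\sum_{j=1}^m\{h(\cdot,u_j)-h(\cdot,\tilde u_j)\},\qquad(u,\tilde u)\in\mathcal O.
\]
Form a second sequence by replacing $U_{n+1},\dots,U_{n+m}$ with independent copies. By martingale convergence, $\mathcal G$ can be approximated in probability by events determined by $U_{1:n}$. Hence the probability that both sequences lie in $\mathcal G$, and that the two blocks form a point of $\mathcal O$, tends to $\Pr(\mathcal G)|\mathcal O|>0$.

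On this event, $\zeta_{n+m}=\alpha_n\{Y+o(1)\}$ uniformly. For large $n$, we therefore have $\|\Pi^\perp\zeta_{n+m}\|>\|\Pi\zeta_{n+m}\|$. By \eqref{eq:average} and Lemma~\ref{lem:cone}, $\|\zeta_i\|\ge i^{-\alpha\mu'-o(1)}$ along a subsequence. This contradicts \eqref{eq:fast}. \qed

\subsection{Proof of Theorem \ref{thm:res}}

Gronwall's inequality bounds the derivatives of a flow exponentially in the integral of its velocity, which is too weak here. The next lemma gives a linear bound when no point moves far.

\begin{lemma}\label{lem:flow}
Let $m\ge2$, and let $\Gamma_{\tau t}$ be the flow from time $\tau$ to time $t$ of a smooth periodic field $\widehat B$ on a time interval $\mathcal I$. Suppose that $\|\Gamma_{\tau t}-\id\|_\infty\le\eta$ for all $\tau\le t$ in $\mathcal I$, and that $\int_{\mathcal I}|\widehat B_t|_m\dd t\le\Lambda$. There is $c_m>0$ such that $\eta^{m-1}\Lambda\le c_m$ implies $|\Gamma_{\tau t}|_m\le4\Lambda$ for all such $\tau,t$.
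\end{lemma}

\begin{proof}
Let $\mathcal M(\ell)$ be the supremum of $|\Gamma_{\tau t}|_m/\ell$ over subintervals with $\int_\tau^t|\widehat B|_m\le\ell$. Periodicity gives $|\widehat B|_j\lesssim|\widehat B|_m$ for $1\le j\le m$. Gronwall's inequality thus gives $\mathcal M(\ell)\le2$ for small $\ell$.

Suppose that $\mathcal M(\ell)\le4$ and $\ell\le\Lambda$. By interpolation, the corresponding flows satisfy $\|\Gamma_{\tau t}'-1\|_\infty\le C(\eta^{m-1}\ell)^{1/m}$. Split an interval into two parts carrying equal integrals, and apply \eqref{eq:tame}. This gives
\[
\mathcal M(2\ell)\le\{1+C(\eta^{m-1}\ell)^{1/m}\}\mathcal M(\ell).
\]
Iterate from $\ell=2^{-j}\Lambda$, with $j$ large. The increments form a geometric series, so the product of the factors is at most $\exp(Cc_m^{1/m})$. This is at most $2$ if $c_m$ is small, which closes the induction.
\end{proof}

We now work on the event $\Delta(t)=O(L^{-s})$.

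\paragraph{Step 1: the integral of the velocity.} The function $y_t$ is analytically $O(1)$. It therefore has a polynomial approximation $\tilde y_t$ of degree $N\asymp L$, with error $O(t^{-4})$ in each $\|\cdot\|_{(m)}$. Put $\pi=u(1-u)\tilde y_t^2$. By \eqref{eq:angle} and \eqref{eq:markov},
\[
\Bigl|\int\pi\dd R_t\Bigr|\le\int_0^1|\pi'||R_t|\dd u\lesssim\{N\Delta(t)+N^2\Delta(t)^2\}\int_0^1\pi\dd u.
\]
The factor in braces tends to zero because $s>1$. For large $t$, it follows that $\int_0^1\pi\dd u\le2\int\pi\dd Q_t\lesssim I_t+t^{-8}$. Now \eqref{eq:lift}, \eqref{eq:nik} and \eqref{eq:field} give $\|\widehat B_t\|_{(m)}\lesssim L^{m+2}\sqrt{I_t}+t^{-2}$. By Lemma~\ref{lem:energy},
\begin{equation}\label{eq:length}
\int_{t_{n_0}}^t\|\widehat B_\tau\|_{(m)}\dd\tau\lesssim L^{m+3}.
\end{equation}

\paragraph{Step 2: derivatives of the flow.} Let $\mathcal I_j=\{t:2^j\le L(t)\le2^{j+1}\}$. On this interval, $\Gamma_{\tau t}=\widehat G_t\circ\widehat G_\tau^{-1}$ moves points by at most $\Delta(\tau)+\Delta(t)\lesssim2^{-js}$. Take any $m$ with $s(m-1)>m+3$. For large $j$, Lemma~\ref{lem:flow}, \eqref{eq:length} and interpolation give
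\begin{equation}\label{eq:block}
|\Gamma_{\tau t}|_m\lesssim2^{j(m+3)},\qquad\|\Gamma_{\tau t}'-1\|_\infty\lesssim2^{j\{1-s+(s+3)/m\}}\qquad(\tau\le t\text{ in }\mathcal I_j).
\end{equation}
The second bound is summable in $j$. All flows that start after a sufficiently late time are therefore as close to the identity in $C^1$ as we wish. We may then compose successive blocks using \eqref{eq:tame} with a factor of at most $2$. The resulting recursion $x_j\le2(x_{j-1}+C2^{j(m+3)})$ for the $m$th derivatives gives
\begin{equation}\label{eq:smoothG}
\widehat G_t'\asymp1,\qquad|\widehat G_t|_m\lesssim L^{m+3}\quad\text{for all large }m.
\end{equation}

\paragraph{Step 3: conclusions.} The maps $\Gamma_{\tau t}$ fix $0$ and $\pi$. By \eqref{eq:lift}, $\|\log g_t-\log g_\tau\|_\infty$ obeys the second bound in \eqref{eq:block}. Thus $\log g_t$ converges uniformly at rate $L^{1-s+\eps}$. Since $G_t\to F$, the limit is $\log f$ almost everywhere. This proves (i).

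By \eqref{eq:smoothG}, $G_t=(1-\cos\widehat G_t)/2$ satisfies $\|G_t\|_{(m)}\lesssim L^{m+3}$. Its $j$th Chebyshev coefficient is therefore $O(L^{m+3}j^{-m})$. The $j$th Chebyshev polynomial has derivative $O(j^2)$. Truncating at degree $N$ and differentiating, we approximate $g_t$ uniformly with error $O(L^{m+3}N^{3-m})$. Taking $t=t_n$, $N=\lfloor k_n^{1+\eps}\rfloor$ and $m$ large proves (ii).

Parts (i) and (ii) give $\mathcal E_N^\infty(f)=O(N^{1-s+\eps})$ for every $\eps>0$, which implies (iii). \qed

\subsection{Proof of Corollary \ref{cor:rates}}

Theorem~\ref{thm:all}(i) bounds the upper limit by $-1$. A value below $-1$ in part (i), or below $-1-\beta$ in part (ii), would contradict Theorem~\ref{thm:res}. The $L^1$ claim follows from $\Delta_n^2\lesssim\|p_n-f\|_{L^1}$. In part (iii), the same inequality shows that Theorem~\ref{thm:res}(ii) applies with $s=\beta/2$. The polynomials $\pi_n$ then approximate $f$ in $L^r$ with error $O(k_n^{-\beta})$. \qed

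\subsection{Proof of Theorem \ref{thm:smooth}}

Put $\rho_t=R_t'=(f/g_t)\circ G_t^{-1}-1$. We show that the path comes close to $F$ with positive probability, and that it then converges.

\paragraph{Step 1: reaching a neighborhood of $F$.} The set $K(L^\infty)$ is dense in $C^m[0,1]$ for every $m$. Indeed, a continuous functional that annihilates it annihilates each $c_\phi(\cdot,v)$, hence each $(a^j)'$, and these functions have dense span. Since $K$ preserves integrals and constants, the fields $\int_0^uK\zeta$, with $\zeta$ bounded and of mean zero, are dense among smooth fields vanishing at $0$ and $1$.

Run the recursion first with independent uniform $V_i$. By Lemma~\ref{lem:embed} with $b_i=0$, it converges in every $C^m[0,1]$ to a smooth diffeomorphism $P_*$. Fix one such sequence. Join $P_*$ by a straight segment to a smooth diffeomorphism close to $F$ in $C^{\beta+1}$. Approximate the velocity field of this segment in $C^{\beta+2}$ by fields $\int_0^uK\zeta$, with $\zeta$ piecewise constant in time. By slowing down time, we may assume that $|\zeta|\le1$. From a late index on, draw $V_i$ with density $1+\zeta$, so that $b_{i-1}=\int_0^uK\zeta$. By Lemma~\ref{lem:embed}, the recursion follows the chosen flow with high probability.

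For arbitrarily large $n$, there are thus values $V_{1:n}$ for which $P_n$ is as close to $F$ in $C^{\beta+1}$ as we wish. These values form an open set, which has positive probability under the sampling model because $f>0$. Now apply Lemma~\ref{lem:embed} with $n_0=n$, and move the time origin to $t_n$. For any $\nu>0$, we obtain with positive probability that
\begin{equation}\label{eq:start}
\|\rho_0\|_{(\beta)}\le\nu,\qquad e_t\text{ is analytically }O(\nu e^{-c_0t}).
\end{equation}
The constants in Steps 2 and 3 are deterministic and do not depend on $\nu$.

\paragraph{Step 2: linear estimates.} Put $\omega_m(t)=(1+t)^{-1}L^{-m}$. For integers $m\ge0$, we claim that
\begin{equation}\label{eq:semigroup}
\|e^{-tK}g\|_{L^2}\lesssim L^{-m}\|g\|_{(m)},\qquad\|Ke^{-tK}g\|_{L^2}\lesssim\omega_m(t)\|g\|_{(m)}.
\end{equation}
Write $K=\mathcal T\mathcal T^*$, where $\mathcal Tx=\langle\Psi',x\rangle$. Jackson's theorem for $g/a'$, in the variable $a/\sqrt q$, gives $x\in\ell^2$ with $\|g-\mathcal Tx\|_\infty\lesssim N^{-m}\|g\|_{(m)}$ and $\|x\|\le e^{CN}\|g\|_{(m)}$. By the spectral theorem, $\|e^{-tK}\mathcal T\|\le t^{-1/2}$. Taking $N=\lceil cL\rceil$ proves the first bound. The second follows from the first and $\|Ke^{-tK/2}\|\lesssim(1+t)^{-1}$.

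\paragraph{Step 3: stability.} The density $1+\rho_t$ is transported by $B_t$, and $B_t'=K\rho_t+e_t'$. Hence
\begin{align}
\partial_t\rho_t+\widehat B_t\,\partial_\theta\rho_t&=-(1+\rho_t)B_t',\label{eq:transport}\\
\partial_t\rho_t+K\rho_t&=-\Xi_t,\qquad\Xi_t=e_t'+\rho_tB_t'+\widehat B_t\,\partial_\theta\rho_t.\label{eq:duhamel}
\end{align}
Define
\[
Z=Z(T)=\nu+\sup_{t\le T}\bigl\{L^{\beta-1}\|\rho_t\|_{L^2}+\|K\rho_t\|_{L^2}/\omega_{\beta-1}(t)\bigr\},
\]
and suppose that $Z\le1$. For $t\le T$, both $B_t'$ and $B_t/\{u(1-u)\}$ are analytically $O(Z)$. Both have $L^2$ norm $O(Z\omega_{\beta-1})$, the second by Hardy's inequality. Truncation at degree $CL$ and \eqref{eq:nik} give
\[
\mathcal V_m:=\|B_t'\|_{(m)}+\|\widehat B_t\|_{(m)}\lesssim Z\omega_{\beta-m-2}.
\]
Differentiating \eqref{eq:transport} and interpolating the intermediate terms gives, for $1\le m\le\beta$,
\[
\|\rho_t\|_{(m)}\lesssim\nu+\int_0^t\bigl\{\mathcal V_1\|\rho_\tau\|_{(m)}+\mathcal V_m(1+\|\rho_\tau\|_{(1)})\bigr\}\dd\tau.
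\]
The function $\mathcal V_1$ is integrable. Gronwall's inequality gives first $\|\rho_t\|_{(1)}\lesssim Z$, and then $\|\rho_t\|_{(\beta)}\lesssim ZL^3$. Jackson's theorem at degree $\lceil L\rceil$ and \eqref{eq:nik} improve the first of these to
\[
\|\rho_t\|_{(1)}\lesssim L^2\bigl(\|\rho_t\|_{L^2}+L^{-\beta}\|\rho_t\|_{(\beta)}\bigr)\lesssim ZL^{5-\beta}.
\]
Since $\|\Xi_t\|_{(m)}\lesssim\nu e^{-c_0t}+\mathcal V_m\|\rho_t\|_{(1)}+\mathcal V_0\|\rho_t\|_{(m+1)}$, we conclude that
\begin{equation}\label{eq:source}
\|\Xi_t\|_{(\beta-1)}\lesssim(\nu+Z^2)\omega_{\beta-6},\qquad\|\Xi_t\|_{(0)}\lesssim(\nu+Z^2)\omega_{2\beta-7}.
\end{equation}
Insert these bounds into Duhamel's formula for \eqref{eq:duhamel}. Use \eqref{eq:semigroup} with $m=\beta-1$ for source times in $[0,t/2]$, and with $m=0$ on $[t/2,t]$. As $\omega_{\beta-6}$ is integrable,
\[
\|\rho_t\|_{L^2}\lesssim(\nu+Z^2)(L^{1-\beta}+L^{7-2\beta}),\qquad
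\|K\rho_t\|_{L^2}\lesssim(\nu+Z^2)(\omega_{\beta-1}+\omega_{2\beta-8}).
\]
Thus $Z\le C(\nu+Z^2)$. Since $Z(T)$ is continuous and $Z(0)\lesssim\nu$, a small $\nu$ gives $Z(T)\lesssim\nu$ for all $T$. In particular, $\Delta(t)=O(L^{-4})$. Theorem~\ref{thm:res} now gives uniform convergence, and \eqref{eq:smoothG} holds.

\paragraph{Step 4: the exact exponent.} Restart Duhamel's formula at the time $\tau$ for which $L(\tau)=L(t)^{1/2}$. By \eqref{eq:source}, the source contributes at most a constant times
\[
L^{1-\beta}L(\tau)^{7-\beta}+L^{7-2\beta}\lesssim L^{-\beta}
\]
to $\|\rho_t\|_{L^2}$, because $\beta\ge9$. For the initial term, write $\rho_\tau=(f\circ G_\tau^{-1})(G_\tau^{-1})'-1$. Replace $f$ by its Jackson polynomial of degree $N=\lfloor L^{1-\eps}\rfloor$, where $\eps<1/4$. This changes $\rho_\tau$ uniformly by $O(N^{-\beta})$. By \eqref{eq:lift} and \eqref{eq:smoothG}, the resulting function has $\|\cdot\|_{(m)}$ norm $O(N^m+NL(\tau)^{m+4})=O(N^m)$ for large $m$. Hence \eqref{eq:semigroup} gives
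\[
\|e^{-(t-\tau)K}\rho_\tau\|_{L^2}\lesssim N^{-\beta}+(N/L)^m\lesssim L^{-\beta(1-\eps)}.
\]
Since $\|g_t-f\|_{L^2}\lesssim\|\rho_t\|_{L^2}$, this proves the upper bound. The matching lower bound follows from Theorem~\ref{thm:res}(ii). \qed

\subsection{Proof of Theorem \ref{thm:tuned}}

\begin{lemma}\label{lem:bm}
Let $Q_j$ be probability measures on $[0,1]$ that converge weakly to the uniform law and have uniformly integrable densities. Let $\pi_j$ be polynomials of degree at most $N_j\to\infty$, with $\|\pi_j\|_\infty=1$. Then $N_j^{-1}\log\int|\pi_j|\dd Q_j\to0$.
\end{lemma}

\begin{proof}
The functions $u\mapsto\log\{|u-z|/(1+|z|)\}$, for $z\in\mathbb C$, are nonpositive. Together with $0$, they form a compact subset of $L^1[0,1]$. Factoring $\pi_j$ shows that $\psi_j=N_j^{-1}\log|\pi_j|$ is a constant plus an element of the convex hull of this set. The constants are bounded, because $\max\psi_j=0$. Every subsequence thus has a further subsequence on which $\psi_j\to\psi$ in $L^1$.

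By the Remez inequality, $E=\{\psi\ge-2\delta\}$ has positive measure for each $\delta>0$. Uniform integrability gives $Q_j(E)\to|E|$ and $Q_j(E\cap\{\psi_j<-3\delta\})\to0$. Hence $\int|\pi_j|\dd Q_j\gtrsim e^{-3\delta N_j}$ along that subsequence.
\end{proof}

\paragraph{Step 1: the estimate is a short composition.} Fix $\eps>0$ with $11\eps(\beta+3)<1$, and let $f$ be any density of finite entropy. Lemma~\ref{lem:energy} and the proof of Theorem~\ref{thm:all}(i) hold uniformly in $\phi\in\Phi$. Lemma~\ref{lem:bm} therefore applies along any sequence of times tending to infinity and any sequence of parameters in $\Phi$.

For the polynomial $\pi=u(1-u)\tilde y_t^2$ used in the proof of Theorem~\ref{thm:res}, this gives $\|\pi\|_\infty\le t^\eps\int\pi\dd Q_t$ for all large $t$, uniformly in $\phi$. By \eqref{eq:nik}, $\|y_t\|_\infty\lesssim L^2t^{\eps/2}(\sqrt{I_t}+t^{-4})$. Lemma~\ref{lem:energy} then yields $\int_{t_{n_0}}^t\|y_\tau\|_\infty\dd\tau\lesssim t^\eps$.

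Let $\Omega_\sigma$ be the complex $\sigma$-neighborhood of $[0,1]$. Since $y_t$ is analytically $O(1)$, the two-constants theorem gives $\sup_{\Omega_\sigma}|y_t|\lesssim\|y_t\|_\infty^{1-\eps}$ for a small $\sigma$ that does not depend on $f$. By H\"older's inequality,
\[
\int_{t_{n_0}}^t\sup_{\Omega_\sigma}|B_\tau|\dd\tau\lesssim t^{2\eps}.
\]
Let $\mathcal A$ be the class of self-maps of $[0,1]$ that extend holomorphically to $\Omega_{\sigma/2}$ with modulus at most $2$. Over any interval on which the last integral is at most $\sigma/2$, the flow belongs to $\mathcal A$. For small $\sigma$, so do the individual updates and, for large $n$, the maps $(\id+\xi_n)^{\pm1}$.

Put $T=\lceil\log n\rceil$. Almost surely, for all large $n$ and all $\phi\in\Phi$, the map $P_n$ is therefore a composition of at most $T^{3\eps}$ members of $\mathcal A$. Let $\mathcal C_T$ be the deterministic class of averages of $M$ such compositions. Each reordering of the sample has the same law as the sample, so $\Pr(\bar P_n\in\mathcal C_T)\to1$.

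\paragraph{Step 2: counting.} Truncating Chebyshev series and rounding their coefficients shows that $\mathcal A$ has $\delta$-entropy $O(\log^2(1/\delta))$ in the supremum norm on $[0,1]$. Its members are uniformly Lipschitz. A composition of $J$ members is thus determined to within $1/T$ once each factor is known to within $C^{-J}/T$. It follows that $\mathcal C_T$ is covered by $\exp(CT^{9\eps})$ balls of radius $1/T$.

Now take independent uniform signs $\varsigma_j$ and put
\[
f(x)=1+\frac14\sum_{j\ge1}\varsigma_j\,j^{-\beta-2}\cos(\pi jx).
\]
This is a density in $C^\beta[0,1]$ with $f\ge1/2$. If two sign sequences differ at some $j\le T^{10\eps}$, comparing sine coefficients shows that their distribution functions are at least $cT^{-10\eps(\beta+3)}$ apart. For large $T$, the probability that $F$ lies within $T^{-11\eps(\beta+3)}$ of $\mathcal C_T$ is therefore at most $\exp(CT^{9\eps})\,2^{-\lfloor T^{10\eps}\rfloor}$.

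This bound is summable in $T$. By the Borel--Cantelli lemma, almost every choice of signs satisfies $\operatorname{dist}(F,\mathcal C_T)>T^{-11\eps(\beta+3)}$ for all large $T$, simultaneously for a sequence of values $\eps\downarrow0$. Fixing one such $f$ and applying Step 1 completes the proof. \qed

\end{document}
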